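\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Minimax Regret for Joint High-Level and Low-Level\\ Learning with Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical agent without pre-trained options must learn which option to call and how to execute it. Drappo, Metelli and Restelli (2024) stated a regret bound for this problem that scales with two concentrability coefficients, and asked whether the coefficients are needed. We show that they are not. Our algorithm has regret $\tO(H\sqrt{SOK}+\kappa H_O\sqrt{ZKd})$, plus a term polylogarithmic in $K$. Here $Z\le OSAH_O$ counts the unknown transition laws, $d$ is the number of option calls per episode, and $\kappa$ bounds the global loss per unit of local suboptimality. The high-level term is also smaller than before by a factor $\sqrt d$. We prove a lower bound that matches both terms for $\kappa\le\sqrt d$. Beyond that threshold, ignoring the sub-tasks is minimax optimal. The lower bound also shows that the earlier low-level term needs the factor $\kappa\sqrt d$, even when both coefficients are at most two. The main tool is a low-level learner that explores at the optimal rate while rarely changing its policy.
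\end{abstract}

\section{Introduction}

Hierarchical Reinforcement Learning (HRL) splits a long task into short sub-tasks. In the options framework \citep{sutton1999}, a high-level policy calls an option, and the option's inner policy acts until the option stops. One hopes that each inner policy can be learned at a price set by the short horizon $H_O$ of its sub-task, so that only the choice among options is charged at the full horizon $H$.

When the options are given, the high level faces a fixed semi-Markov decision process, for which regret bounds are known \citep{fruit2017,drappo2023}. When they are being learned, every update of an inner policy changes that process. \citet{drappo2024} address this by training the two levels in turn. They assume that locally optimal inner policies are also jointly optimal. For $S$ states, $A$ actions, $O$ options, $K$ episodes and $d$ calls per episode, their Theorem~4.3 states the regret bound
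\begin{equation}\label{eq:old}
\tO\Big(C^L\,H\sqrt{SOKd}+C^H\,H_O\sqrt{OSAKH_O}\Big).
\end{equation}
The coefficients $C^H$ and $C^L$ are ratios between the visit probabilities of optimal policies and of the policies played. One of them is infinite as soon as a policy held fixed during training misses a state that the optimal policies visit. The authors leave open whether this dependence is inherent. Later guarantees for joint learning restrict how the sub-tasks may end \citep{drappo2025,jonsson2026}.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of the techniques we use.}

In our algorithm both levels learn in every episode. The low level hands the high level a randomized inner policy and a bound on its suboptimality. The high level adds this bound to its optimistic index and treats each new inner policy as a new action. This is affordable only if few inner policies are ever issued. We achieve that with an exploration bonus that is slightly concave in the visit probabilities.

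\textbf{Original Contributions}~~Let $X\le SO$ be the number of state--option pairs at which a call can start, and let $Z\le OSAH_O$ be the number of unknown transition laws.
\begin{itemize}
\item We analyze \emph{Options-MVP}, a high-level learner that tolerates changes of the inner policies (Section~\ref{sec:high}).
\item We give \emph{Lazy Certified Option Learning} (LCOL), whose leading regret is $\tO(H\sqrt{XK}+\kappa H_O\sqrt{ZKd})$, with no concentrability coefficient (Section~\ref{sec:joint}). The input $\kappa$ is any upper bound on a constant $\kappa^*$ of the instance. This constant is finite under the assumption of \citet{drappo2024}. It is at most one when global loss is bounded by local regret, as in their proof.
\item We prove a matching lower bound and determine the minimax rate for every $\kappa$ (Section~\ref{sec:lower}). The lower bound shows that no algorithm attains \eqref{eq:old} as stated, so the factor $\kappa\sqrt d$ in our second term cannot be dropped. We also show that some knowledge of $\kappa^*$ is necessary.
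\end{itemize}
The proofs are in Appendices~\ref{app:high}--\ref{app:lemmas}.

\section{Problem Formulation}\label{sec:setting}

We write $[n]=\{1,\dots,n\}$. For a confidence level $\delta\in(0,1)$, let $L=40\ln(2SAOHK/\delta)$. The symbol $\lesssim$ hides absolute constants, and $\tO$ also hides powers of $L$.

\textbf{Finite-Horizon MDPs}~~The environment has $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. The rewards $r(s,a,h)\in[0,1]$ are known. The transitions $p(\cdot|s,a,h)$ are unknown.

\textbf{Options}~~As in Theorem~4.3 of \citet{drappo2024}, each option $o$ induces one finite-horizon MDP $\mathcal M_o=(\mathcal S_o,\mathcal A_o,p_o,r_o,H_o)$, with known local reward $r_o(s,a,j)\in[0,1]$. We put $H_O=\max_oH_o$. The option has a known initiation set $\mathcal I^o\subseteq\mathcal S_o\times[H+1-H_o]$ and a known termination rule $\beta_o$.

A \emph{call} of $o$ from a point of $\mathcal I^o$ with stage $h$ runs an episode of $\mathcal M_o$. At local time $j$, in state $s$, the agent picks $a\in\mathcal A_o$ and earns $r(s,a,h+j-1)$. It then moves to $s'\sim p_o(\cdot|s,a,j)=p(\cdot|s,a,h+j-1)$. The call stops with probability $\beta_o(s',j)$, which equals one if $j=H_o$ or $s'\notin\mathcal S_o$.\footnote{An option whose sub-task depends on the starting stage is represented by one copy per starting stage. The number $X$ then counts triples $(s,o,h)$.}

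The elements $y=(s,h)$ of $\bigcup_o\mathcal I^o$ are the \emph{decision points}. We assume admissibility: $y_1=(s_1,1)$ is a decision point, and so is every pair of stage at most $H$ at which the termination rule allows a call to stop.

An \emph{entry pair} is a pair $x=(s,o)$ with $(s,h)\in\mathcal I^o$ for some $h$. There are $X\le SO$ of them. Each tuple $(o,s,a,j)$ carries a known label $z\in[Z]$, called its \emph{row}, and tuples in the same row have the same next-state law $p_z$. One can always take $Z\le\min\{OSAH_O,SAH\}$. If $p$ is known not to depend on the stage, one can take $Z\le SA$.

\textbf{Regret}~~An \emph{inner policy} $\pi$ is a randomized Markov policy of $\mathcal M_o$. Let $R$ be the reward $r$ accumulated in a call, and let $y'$ be the point where it ends. All value functions vanish at stage $H+1$. The joint optimum over both levels is
\[
V^*(y)=\max_{o:\,y\in\mathcal I^o}\ \max_\pi\ \E^{y,o,\pi}\big[R+V^*(y')\big].
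\]
Before episode $k$ the learner picks a high-level policy $\mu_k$ and an assignment $\bm\pi_k$ of inner policies to calls. Its regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V^*(y_1)-V^{\mu_k}_{\bm\pi_k}(y_1)\big).
\]
The total number of calls is $Kd$, so $1\le d\le H$. We write $\E_k$ for expectation given everything before episode $k$, including its policies. A sum $\sum_t$ runs over the calls of an episode.

\textbf{Alignment}~~For $x=(s,o)$, let $U_x^\pi$ be the value of $\pi$ in $\mathcal M_o$ from $s$. Let $U^*_x=\max_\pi U_x^\pi$, and let $\Delta_x(\pi)=U^*_x-U^\pi_x$ be the \emph{local gap}. For $\kappa\ge0$ define
\begin{equation}\label{eq:W}
W_\kappa(y)=\max_{o:\,y\in\mathcal I^o}\ \min_\pi\Big\{\E^{y,o,\pi}\big[R+W_\kappa(y')\big]+\kappa\Delta_{(s,o)}(\pi)\Big\},\qquad y=(s,h).
\end{equation}
This is what the high level can secure against any inner policies if it is refunded $\kappa$ times each local gap. The function $W_\kappa$ is continuous and nondecreasing in $\kappa$. Choosing $\pi$ locally optimal shows that $0\le W_\kappa\le V^*$. We set
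\[
\zeta_\kappa=V^*(y_1)-W_\kappa(y_1),\qquad \kappa^*=\inf\{\kappa\ge0:\zeta_\kappa=0\}.
\]

\begin{lemma}\label{lem:align}
(i) For finite $\kappa$, we have $\kappa^*\le\kappa$ if and only if some $\mu$ satisfies, for all $\bm\pi$,
\[
V^*(y_1)-V^\mu_{\bm\pi}(y_1)\le\kappa\,\E^{\mu,\bm\pi}\sum_t\Delta_{x_t}(\pi_t).
\]
(ii) If some $\mu$ attains $V^*(y_1)$ with every assignment of locally optimal inner policies, then $\kappa^*<\infty$.
\end{lemma}

The hypothesis of (ii) is the form that Assumption~4.1 of \citet{drappo2024} takes here. Neither part restricts the options that $\mu$ does not use.

\section{Options-MVP}\label{sec:high}

The high level sees each entry pair $x$ through its current \emph{version} $v$. A version consists of a fixed inner policy $\pi_v$ and a number $\epsilon_v\ge0$, its \emph{certificate}. The certificate is \emph{valid} if $\Delta_x(\pi_v)\le\epsilon_v$. Versions may be replaced between episodes by any rule that depends on the past. Each is tagged \emph{stable} or \emph{provisional} when it is created.

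The local trajectory of a call of $v$ has the same law at every starting stage. The reward $R$ and the end point $y'$ are known functions of this trajectory and of the starting point. Hence all calls of $v$ can be used at every stage.

Suppose $v$ has been called $n$ times. Let $\hat\E_v$ and $\hat\sigma_v^2$ be the empirical mean and variance over these calls, both normalized by $n$. Before episode $k$, Options-MVP computes, backward in $h$,
\begin{align}
\bar Q_k(y,o)&=\min\Big\{H+1-h,\ \hat\E_v[R+\bar V_k(y')]+b_k(y,o)+\kappa\epsilon_v\Big\},\qquad \bar V_k(y)=\max_o\bar Q_k(y,o),\label{eq:index}\\
b_k(y,o)&=\max\Big\{4\,\hat\sigma_v[R+\bar V_k(y')]\sqrt{L/n},\ 16HL/n\Big\}.\notag
\end{align}
Here $y=(s,h)$ and $v$ is the current version of $(s,o)$. If $n=0$, it sets $\bar Q_k(y,o)=H+1-h$. The policy $\mu_k$ is greedy for $\bar Q_k$. The form of $b_k$ comes from the MVP algorithm of \citet{zhang2021}.

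\begin{theorem}\label{thm:high}
Run Options-MVP for $K'\le K$ episodes, where $K'$ is a stopping time. Let $M_s,M_p\ge1$ bound the numbers of stable and provisional versions. Let $\Gamma\le SH_O$ bound the number of possible end points of a call. Put
\[
\mathcal E=\sum_{k\le K'}\E_k\sum_t\epsilon_{v_t},\qquad T_p=\sum_{k\le K'}\E_k\sum_t\mathbf 1\{v_t\text{ is provisional}\}.
\]
With probability at least $1-\delta/(4H)$, if all certificates are valid, then
\[
\Reg(K')-\tfrac32K'\zeta_\kappa\ \lesssim\ \kappa\mathcal E+HL\sqrt{M_sK}+HL\sqrt{M_pT_p}+H^2\Gamma L^2(M_s+M_p).
\]
\end{theorem}

The theorem sets the task of the low level. It must keep $\mathcal E$ as small as the regret of an optimal learner, and issue only $\tO(X)$ stable versions. The usual rule, replanning whenever the count of some row doubles, may issue of order $XZ$ versions. The resulting term $H\sqrt{XZK}$ would erase the benefit of the hierarchy.

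\section{Lazy Certified Learning of Both Levels}\label{sec:joint}

LCOL works in runs, each with a budget of $T$ calls. A run uses the parameters
\[
\nu=1-\frac1L,\quad \gamma=2^{1/L}-1,\quad \alpha=\frac{\gamma^2}{1000},\quad \eta=H_O\min\Big\{1,\sqrt{Z/T}\Big\},\quad G=\frac{10H_O^2}{\alpha}.
\]
Note that $(\ln2)/L\le\gamma\le1/L$, so $1/\alpha\lesssim L^2$.

Let $N(z)$ be the largest power of two not exceeding the number of samples of row $z$ in the run. Let $\hat p_z$ be the empirical law of the first $N(z)$ samples. If there are none, $N(z)=0$ and $\hat p_z$ is arbitrary. With $1/0=\infty$, define
\[
c(z)=\frac{H_O}{\alpha}\min\Big\{1,\frac{3H_OL}{\eta N(z)}\Big\},\qquad
\xi(z)=\min\Big\{1,\frac{100\,SH_O^2L}{\alpha^2N(z)}\Big\}.
\]
The weight $c$ controls the error in local values. The weight $\xi$ bounds the probability of transitions that are still poorly estimated.

Fix an entry pair $x$. For a local triple $u=(s,a,j)$, we write $c(u)$ and $\xi(u)$ for the weights of its row. Let $q^\pi(u)$ be the probability that a call visits $u$ under $\pi$. Let $\hat q^\pi$ and $\hat U^\pi_x$ be the visit probabilities and the local value under $\hat p$. Define
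\[
f_c(q)=\sum_uc(u)\,q(u)^\nu,\qquad \rho(\pi)=\ip{\xi}{\hat q^\pi}.
\]
To \emph{create} a version $v$ of $x$, we take $\pi_v$ to maximize
\begin{equation}\label{eq:plan}
\hat U_x^\pi+f_c(\hat q^\pi)+G\rho(\pi)
\end{equation}
to within $\eta$. This is a concave maximization over the occupancy polytope of the empirical sub-MDP. We store
\[
\hat q_v=\hat q^{\pi_v},\qquad w_v=f_c(\hat q_v),\qquad \rho_v=\rho(\pi_v),\qquad \epsilon_v=7(w_v+\eta+G\rho_v).
\]
The version is stable if $G\rho_v\le\eta$, and provisional otherwise.

\begin{algorithm}[ht]
\caption{Lazy Certified Option Learning (LCOL)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\delta$, $\kappa$. Start a run with $T=K$, no data and no versions.
\FOR{$k=1,\dots,K$}
\STATE Update $N$, $\hat p$, $c$ and $\xi$.
\STATE If some $N(z)$ has changed, retire every provisional version.
\STATE Retire every stable version $v$ with $w_v\ge\eta/\alpha$ and $f_c(\hat q_v)\le w_v/2$.
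\STATE Create a version by \eqref{eq:plan} for each entry pair that has none.
\STATE Compute $\mu_k$ by \eqref{eq:index} and play one episode with the current versions.
\STATE If the run has made more than $T$ calls, discard all data and versions and start a run with $T\leftarrow2T$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Theoretical Analysis}~~Since $\nu$ is close to one, $f_c(q)$ is within a constant factor of the linear bonus $\ip cq$, up to a negligible additive error. It therefore costs no more exploration. Its concavity makes the planner spread its visits over all the useful ways to explore. When the bonus of the chosen policy halves, the value of the planning problem in the true model falls by a fraction of order $1/L$. This can happen only $O(L^2)$ times.

\begin{lemma}\label{lem:low}
Let $\Lambda=Z(H+SH_O^2)$. In a run with budget $T\le2HK$, with probability at least $1-\delta/(4H)$, all certificates are valid and
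\[
M_s\lesssim XL^2,\quad M_p\lesssim XZL,\quad
\mathcal E=\tO\big(H_O\sqrt{ZT}+H_O^3\Lambda\big),\quad
T_p=\tO\big(H_O^2\Lambda(1+\sqrt{T/Z})\big).
\]
\end{lemma}

Combining the two levels gives the main result.

\begin{theorem}\label{thm:main}
For every instance and every $\kappa\in[0,\infty)$, with probability at least $1-\delta$, LCOL satisfies
\begin{equation}\label{eq:main}
\Reg(K)\le\tfrac32K\zeta_\kappa+\tO\Big(\underbrace{H\sqrt{XK}}_{\text{high level}}+\underbrace{\kappa H_O\sqrt{ZKd}}_{\text{low level}}+\mathcal B\Big),
\end{equation}
where $\mathcal B=\kappa H_O^3\Lambda+HH_O^2\sqrt X\Lambda^{3/2}+H^2H_OSXZ$ does not depend on $K$. If $\kappa\ge\kappa^*$, then $\zeta_\kappa=0$ and
\[
\Reg(K)=\tO\Big(H\sqrt{SOK}+\kappa H_O\sqrt{OSAH_O\,Kd}+\mathcal B\Big).
\]
\end{theorem}

We compare this with \eqref{eq:old} term by term. The high-level term loses the factor $C^L\sqrt d$. The gain of $\sqrt d$ comes from pooling calls across starting stages.

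In the low-level term, $C^H$ disappears and $Z$ replaces $OSAH_O$. The derivation of \eqref{eq:old} identifies local regret with global loss, which is the case $\kappa=1$. It also counts one sub-task episode per episode, whereas $Kd$ are played in total. For $\kappa=1$ and $Z=OSAH_O$, our term is the earlier one without $C^H$, evaluated at the true number of sub-task episodes.

When $\kappa^*$ is large, it is better to ignore the local rewards and run \eqref{eq:index} on single steps. This gives the following bound. It is the known rate of \citet{zhang2021}, transferred to shared rows, and we include it to complete the minimax picture.

\begin{proposition}\label{prop:flat}
There is an algorithm that, on every instance and with probability at least $1-\delta$, has regret $\tO(H\sqrt{ZK}+H^2SZ)$.
\end{proposition}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $H_O\ge2$, $d\ge3$, $H=dH_O$ and $2\le O\le A$. Let $\kappa\in[0,\infty]$ and $\bar\kappa=\min\{\kappa,\sqrt d\}$. Suppose $S\ge7+\bar\kappa$ and $K\ge4SAH_Od^5$. For every algorithm there is an instance on which
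\[
\E[\Reg(K)]\ \gtrsim\ H\sqrt{SOK}+\bar\kappa H_O\sqrt{SAH_O\,Kd}.
\]
The instance has at most $S$ states, $A$ actions and $O$ options, and the following properties.
\begin{itemize}
\item Every call lasts $H_O$ steps, $Z\le SAH_O$, and $\kappa^*\le\bar\kappa$.
\item Locally optimal inner policies are jointly optimal.
\item The probabilities of a state--stage pair under any two policies differ by a factor at most $2$. In particular, $C^H,C^L\le2$.
\end{itemize}
The second term of the bound already holds for instances with a single option.
\end{theorem}

Consider the class of instances with calls of length $H_O$, $Z\le SAH_O$ and $\kappa^*\le\kappa$, with parameters as above. We apply Theorem~\ref{thm:main} if $\kappa\le\sqrt d$ and Proposition~\ref{prop:flat} otherwise, with $\delta=1/K$. Once $K$ exceeds a polynomial in $S,A,O,H$, the minimax regret of the class is therefore
\[
\tilde\Theta\Big(H\sqrt{SOK}+\min\{\kappa,\sqrt d\}\,H_O\sqrt{SAH_O\,Kd}\Big).
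\]
Its ratio to the minimax regret without alignment ($\kappa=\infty$) is, up to logarithmic factors,
\[
\sqrt{\frac{O}{AH_O}}+\min\Big\{1,\frac{\kappa}{\sqrt d}\Big\}.
\]
So, in this class, the sub-tasks help exactly when $O\ll AH_O$ and $\kappa\ll\sqrt d$.

Theorem~\ref{thm:lower} also rules out \eqref{eq:old} as stated. Take one option, $S=8$, $H_O=2$, $\kappa=1$ and $A=d^3$, and let $K$ be any sufficiently large polynomial in $d$. With $\delta=1/K$, \eqref{eq:old} would give expected regret $\tO(d^{3/2}\sqrt K)$. The lower bound is of order $d^2\sqrt K$.

Finally, we turn to the input $\kappa$. For constant $S$, $O$ and $H_O$, our two upper bounds are $\tO(H\sqrt K)$ when $\kappa^*=0$ and $\tO(H\sqrt{AK})$ in general. No single algorithm attains both.

\begin{proposition}\label{prop:adapt}
Let $H$ be even, $A\ge2$ and $K\ge64A^{3/2}$. There is a family of instances with $S=3$ and $O=H_O=2$, differing only in $p$, with the following property. Every algorithm has expected regret $\gtrsim HA^{1/4}\sqrt K$ on a member with $\kappa^*=0$, or $\gtrsim HA^{3/4}\sqrt K$ on a member with $\kappa^*\le H$.
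\end{proposition}

\section{Conclusions}

Concentrability coefficients are not inherent to learning both levels of an option hierarchy. The price of joint learning is set by how well the sub-task rewards reflect the global task, and we have found its minimax order. Three limitations remain. The additive term $\mathcal B$ is a large polynomial. The inner policies of LCOL are randomized and depend on the entry state. The lower bound covers calls of equal length with $Z\le SAH_O$ and $O\le A$, so other option structures may admit better rates.

\appendix

\section{Related Works}\label{app:related}

For flat MDPs with stage-dependent transitions, the minimax regret is $\tilde\Theta(\min\{H\sqrt{SAHK},HK\})$ \citep{azar2017,domingues2021,zhang2023}. For stationary transitions the leading term is $\tO(H\sqrt{SAK})$ \citep{zhang2021}. These worst-case bounds charge every unknown row at the horizon $H$. Theorem~\ref{thm:main} charges only the $X$ entry pairs at that scale.

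In HRL, \citet{fruit2017} study fixed options and \citet{wen2020} study repeated sub-MDPs. \citet{drappo2023} learn the options in a separate first phase, at a cost of order $K^{2/3}$. The closest work is \citet{drappo2024}, whose problem we adopt.

Two later papers learn both levels in parallel. \citet{drappo2025} bound the regret for sparse, goal-conditioned sub-tasks whose goal can be reached with probability one. \citet{jonsson2026} prove a PAC bound when the local gap controls both the reward and the total variation distance between exit distributions, for every sub-task. That condition forces all locally optimal policies to share one exit distribution, which a finite $\kappa^*$ does not. Their model also shares dynamics between different regions of the state space, which we do not exploit.

Several of our ingredients are borrowed. Policy certificates are due to \citet{dann2019}. Adding the error bound of a subordinate learner to an optimistic index appears in \citet{cutkosky2020} and, for HRL, in \citet{jonsson2026}. The monotone bonus and the variance recursion follow \citet{zhang2021}. Separating frequent from rare transitions is standard in learning with few policy changes \citep{qiao2022,zhang2022}. Those works bound the changes of a single learner on a schedule of its own. Here the calls of many entry pairs share data and arrive in an order chosen by the high level.

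The principle that a regularized optimum needs few recomputations as the weights decrease comes from decremental matching \citep{jambulapati2022,chen2023}. Lemma~\ref{lem:potential} is a version of it for a power regularizer. We are not aware of an earlier use of this principle for exploration. The lower bounds use standard changes of measure \citep{jaksch2010,domingues2021}, and Proposition~\ref{prop:adapt} adapts an argument of \citet{lattimore2015}.

\section{Proof of the Regret of Options-MVP}\label{app:high}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Write $W=W_\kappa$, and write $\E_v$ for expectation over one call of $v$. We use only the following two properties.
\begin{enumerate}
\item[(P1)] A call of $v$ draws an outcome from a fixed law. The outcome, the starting point and the choice determine $R$ and $y'$ in a known way, and $y'$ takes at most $\Gamma$ values. The stage increases, and $R$ lies between zero and the increase.
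\item[(P2)] The functions $W$ and $V^*$ are deterministic, and $0\le W\le V^*\le H+1-h$. For every choice at $y$ we have $V^*(y)\ge\E_v[R+V^*(y')]$. For some choice we have $W(y)\le\E_v[R+W(y')]+\kappa\epsilon_v$.
\end{enumerate}
The last inequality follows from \eqref{eq:W} when the certificates are valid.

\textbf{Step 1: concentration.}
Given the history at the creation of $v$, its successive outcomes are i.i.d. We extend the sequence by independent draws if $v$ stops being called. For every version, every $n\le KH$, and every starting point and choice that use it, apply Lemma~\ref{lem:bern}(a) to the variables
\[
R+V^*(y'),\qquad \big(R+V^*(y')-\E_v[R+V^*(y')]\big)^2,\qquad \mathbf 1\{y'=\tilde y\}\ \text{ for each end point }\tilde y.
\]
Apply Lemma~\ref{lem:bern}(b) to $R+W(y')$. Step~5 uses Lemma~\ref{lem:count}(a) twice. These are at most $(2SAOHK)^{10}$ events, each failing with probability at most $2e^{-L}$. They hold together with probability at least $1-\delta/(4H)$, and we assume that they do.

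\textbf{Step 2: optimism.}
For a sample $a\in[0,H]^n$ with mean $\bar a$ and standard deviation $\hat\sigma$, consider
\[
\bar a+\max\{4\hat\sigma\sqrt{L/n},\,16HL/n\}.
\]
This continuous function is nondecreasing in each $a_i$. That is clear where the second entry is larger. Where the first is larger, we have $\hat\sigma\ge4H\sqrt{L/n}$, and the derivative is $\frac1n\big(1+4\sqrt{L/n}\,(a_i-\bar a)/\hat\sigma\big)\ge0$.

Suppose $\bar V_k\ge W$ at later stages. For $n\ge2$, monotonicity and Lemma~\ref{lem:bern}(b) show that the second entry of the minimum in \eqref{eq:index} is at least $\E_v[R+W(y')]+\kappa\epsilon_v$. For $n\le1$ the index equals $H+1-h$. By (P2) and backward induction, $\bar V_k\ge W$.

\textbf{Step 3: one call.}
Fix $k$ and $y$. Let $v$ be the version that $\mu_k$ calls at $y$, and let $n$ be its count before episode $k$. Put $\psi=\bar V_k-V^*$ and
\begin{align*}
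\chi&=\bar V_k(y)-\E_v[R+\bar V_k(y')],& \sigma^2&=\Var_v[R+V^*(y')],\\
g&=V^*(y)-\E_v[R+V^*(y')]\ge0,& \omega^2&=\Var_v[\psi(y')].
\end{align*}
Suppose $n\ge1$. Let $P$ and $\hat P$ be the true and empirical laws of $y'$. Step~1 and the Cauchy--Schwarz inequality give
\begin{align*}
|(\hat\E_v-\E_v)[R+V^*]|&\lesssim\sigma\sqrt{L/n}+HL/n,\\
|(\hat\E_v-\E_v)[\psi]|&\le\sum_{\tilde y}|\hat P-P|(\tilde y)\,|\psi(\tilde y)-\E_v\psi|\lesssim\omega\sqrt{\Gamma L/n}+H\Gamma L/n,\\
\hat\sigma_v[R+\bar V_k]&\le\hat\sigma_v[R+V^*]+\hat\sigma_v[\psi]\lesssim\sigma+\omega+H\sqrt{\Gamma L/n}.
\end{align*}
The last line uses $\hat\sigma_v^2[R+V^*]\le2\sigma^2+2H^2L/n$ and $\hat P\le2P+2L/n$. Since $\E_v[R+\bar V_k(y')]\le H+1-h$, the truncation in \eqref{eq:index} cannot increase $|\chi|$.

We use these bounds when $n\ge H$, and $|\chi|\le H$ when $n<H$. For an absolute constant $C$, both cases give
\begin{equation}\label{eq:onecall}
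|\chi|\le\kappa\epsilon_v+C\Big(\sigma\sqrt{\frac{L}{n+H}}+\omega\sqrt{\frac{\Gamma L}{n+H}}+\frac{H^2\Gamma L}{n+H}\Big).
\end{equation}

\textbf{Step 4: one episode.}
Let $\mathrm{reg}_k$ be the regret of episode $k$, and let $B_k=\E_k\sum_t|\chi_t|$. Telescoping gives $\mathrm{reg}_k=\E_k\sum_tg_t$. Telescoping $\bar V_k$ and using Step~2 gives $\mathrm{reg}_k\le\zeta_\kappa+B_k$.

Apply Lemma~\ref{lem:var} to the reward collected so far plus $V^*(y_t)$. This process lies in $[0,H]$ and decreases by $g_t$ in conditional mean. Apply it also to $\psi(y_t)$, which ends at zero and decreases by $\chi_t-g_t$ in conditional mean. We obtain
\begin{equation}\label{eq:variances}
\E_k\sum_t\sigma_t^2\le3H^2,\qquad \E_k\sum_t\omega_t^2\le2H(B_k+\mathrm{reg}_k)\le2H(2B_k+\zeta_\kappa).
\end{equation}
In \eqref{eq:onecall}, the term containing $\omega$ is at most $\omega^2/(8H)+2C^2H\Gamma L/(n+H)$. By \eqref{eq:variances}, the terms $\omega_t^2/(8H)$ contribute at most $B_k/2+\zeta_\kappa/4$ to $B_k$. Solving for $B_k$ yields
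\begin{equation}\label{eq:oneepisode}
\mathrm{reg}_k-\tfrac32\zeta_\kappa\lesssim\E_k\sum_t\Big(\kappa\epsilon_{v_t}+\sigma_t\sqrt{\frac L{n_t+H}}+\frac{H^2\Gamma L}{n_t+H}\Big).
\end{equation}

\textbf{Step 5: summing over episodes.}
In each episode $\sum_t1/(n_t+H)\le1$. Lemma~\ref{lem:count} therefore gives
\[
\sum_k\E_k\sum_{t:\,v_t\text{ stable}}\frac1{n_t+H}\le6LM_s,\qquad
\sum_k\E_k\sum_{t:\,v_t\text{ provisional}}\frac1{n_t+H}\le6LM_p.
\]
This bounds the sum of the last term in \eqref{eq:oneepisode}. For the middle term, apply Cauchy--Schwarz to each class separately. The total of the $\sigma_t^2$ under $\sum_k\E_k$ is at most $3H^2K$ over stable calls, by \eqref{eq:variances}, and at most $H^2T_p$ over provisional calls. The theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Treat each primitive step as a call. The points are the decision points $(s,h)$, with choices $(o,a)$, and the points $(s,h,o,j)$ inside a running option, with choices $a\in\mathcal A_o$. The optimal value of this MDP equals $V^*$ at decision points.

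Use one stable version per row $z$, never replaced, with certificate zero. Its outcome is a draw from $p_z$ together with an independent uniform variable that decides termination. Then (P1) holds with $\Gamma=2S$, and (P2) holds with $W=V^*$. The preceding proof applies with $M_s=Z$ and $\mathcal E=T_p=0$, and with $0$ in place of $\zeta_\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The alignment constant}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Backward induction in \eqref{eq:W} gives
\[
W_\kappa(y_1)=\max_\mu\min_{\bm\pi}\Big\{V^\mu_{\bm\pi}(y_1)+\kappa\,\E^{\mu,\bm\pi}\sum_t\Delta_{x_t}(\pi_t)\Big\}.
\]
This proves (i). Each minimization in \eqref{eq:W} is a finite MDP, so it suffices to consider the finitely many deterministic assignments $\bm\pi$.

Take $\mu$ as in (ii). If the expected sum of local gaps of $\bm\pi$ is zero, then $\bm\pi$ almost surely takes only locally optimal actions, so $V^\mu_{\bm\pi}(y_1)=V^*(y_1)$. Each remaining assignment satisfies the inequality in (i) for all large $\kappa$.
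\end{proof}

\subsection{Accuracy of the empirical sub-MDPs}

Fix a run. For an option $o$, let $U^*(s,j)$ be the optimal local value function, and put $U_j^+(s')=(1-\beta_o(s',j))U^*(s',j+1)$, read as zero when $\beta_o(s',j)=1$. For a triple $u=(s,a,j)$ in row $z$, define
\[
\mathrm{gap}(u)=U^*(s,j)-r_o(u)-p_zU_j^+\in[0,H_O],\qquad \sigma_u^2=\Var_{p_z}(U_j^+),\qquad \mathrm{err}(u)=(\hat p_z-p_z)U_j^+.
\]
We work on the event that, whenever $N=N(z)\ge1$,
\begin{equation}\label{eq:lowevent}
|\hat p_z(s')-p_z(s')|\le\sqrt{2p_z(s')L/N}+L/N,\qquad|\mathrm{err}(u)|\le\sqrt{2\sigma_u^2L/N}+H_OL/N
\end{equation}
for all $s'$, $o$ and $u$. We include in this event the three uses of Lemma~\ref{lem:count}(a) in Section~\ref{app:sums}. By Lemma~\ref{lem:bern}(a) and a union bound, its probability is at least $1-\delta/(4H)$.

For $a\ge0$ we have $a^\nu\le ea+e^{1-L}$, as one sees by separating $a\ge e^{-L}$ from $a<e^{-L}$. Since $\eta\ge(2HK)^{-1/2}$, the choice of $L$ gives $SAH_O^2e^{1-L}/\alpha\le\eta$. Hence every weight $0\le b\le H_O/\alpha$ and every vector $q\ge0$ satisfy
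\begin{equation}\label{eq:nearlinear}
f_b(q)\le3\ip bq+\eta.
\end{equation}
Also $\ip bq\le f_b(q)$ when the entries of $q$ are at most one.

Fix an entry pair and drop it from the notation. Define
\[
F_c(\pi)=f_c(q^\pi)-\Delta(\pi),\qquad \hat F_c(\pi)=f_c(\hat q^\pi)+\hat U^\pi-U^*,\qquad \Phi_c=\max_\pi F_c(\pi).
\]

\begin{lemma}\label{lem:transfer}
At every episode, for every $\pi$ and every weight $0\le b\le H_O/\alpha$,
\begin{align}
\rho(\pi)&\le4H_O\ip\xi{q^\pi},\label{eq:rho}\\
|f_b(\hat q^\pi)-f_b(q^\pi)|&\le\alpha f_b(q^\pi)+\eta+0.9\,G\rho(\pi),\label{eq:ftransfer}\\
|\hat F_c(\pi)-F_c(\pi)|&\le3\alpha\big(\Delta(\pi)+f_c(q^\pi)\big)+2\eta+G\rho(\pi).\label{eq:Ftransfer}
\end{align}
\end{lemma}

\begin{proof}
Write $q$, $\hat q$ and $\rho$ for the quantities of $\pi$. Call a transition $(z,s')$ \emph{frequent} if $N(z)p_z(s')\ge32H_O^2L/\alpha^2$, and \emph{rare} otherwise. By \eqref{eq:lowevent}, a frequent transition has $|\hat p_z(s')/p_z(s')-1|\le\alpha/(2H_O)$. Also $\hat p_z\le2p_z+2L/N(z)$. So the rare transitions of row $z$ have total mass at most $\xi(z)$ under both $p_z$ and $\hat p_z$.

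Split $q=q'+q''$, where $q'(u)$ is the probability of reaching $u$ through frequent transitions only. Split $\hat q=\hat q'+\hat q''$ in the same way. Multiplying the ratios along a path gives $(1-\alpha)q'\le\hat q'\le(1+\alpha)q'$. Decomposing at the first rare transition gives $\|q''\|_1\le H_O\ip\xi{q'}$ and $\|\hat q''\|_1\le H_O\ip\xi{\hat q'}$.

It follows that $\rho\le(1+H_O)\ip\xi{\hat q'}\le4H_O\ip\xi q$, which is \eqref{eq:rho}. With $D=q''+\hat q''$, it also follows that
\begin{equation}\label{eq:D}
|\hat q-q|\le\alpha q+D,\qquad\|D\|_1\le3H_O\rho.
\end{equation}
Subadditivity of $a\mapsto a^\nu$ gives $|\hat q^\nu-q^\nu|\le\alpha q^\nu+D^\nu$ in each coordinate. Applying \eqref{eq:nearlinear} to $D$ proves \eqref{eq:ftransfer}.

Telescoping $U^*$ along a call in each of the two models gives
\[
\Delta(\pi)=\ip{\mathrm{gap}}{q},\qquad \hat U^\pi-U^*=\ip{\mathrm{err}-\mathrm{gap}}{\hat q}.
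\]
By \eqref{eq:lowevent}, the AM--GM inequality, $\eta\le H_O$ and $|\mathrm{err}|\le H_O$,
\[
|\mathrm{err}(u)|\le\frac{\eta\,\sigma_u^2}{4H_O^2}+\alpha c(u).
\]
Apply Lemma~\ref{lem:var} to the local reward collected so far plus the optimal local value of the remainder of the call. By the law of total variance, this gives $\sum_uq(u)\sigma_u^2\le3H_O^2$. Together with \eqref{eq:D},
\[
|\hat U^\pi-U^\pi|\le\alpha\Delta(\pi)+(1+\alpha)\Big(\tfrac34\eta+\alpha\ip cq\Big)+2H_O\|D\|_1
\le\alpha\Delta(\pi)+2\alpha f_c(q)+\eta+0.1\,G\rho.
\]
Adding \eqref{eq:ftransfer} with $b=c$ proves \eqref{eq:Ftransfer}.
\end{proof}

\subsection{Validity of the certificates}

Let $v$ be created with weights $c$. Write $q_v=q^{\pi_v}$, $f_v=f_c(q_v)$ and $\Delta_v=\Delta(\pi_v)$. The policy $\pi_v$ maximizes $\hat F_c+G\rho$ to within $\eta$. Applying \eqref{eq:Ftransfer} to an arbitrary $\pi$ and to $\pi_v$ gives
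\begin{equation}\label{eq:compare}
F_c(\pi)-3\alpha\big(\Delta(\pi)+f_c(q^\pi)\big)\le F_c(\pi_v)+3\alpha(\Delta_v+f_v)+5\eta+2G\rho_v.
\end{equation}
The left side is nonnegative for a locally optimal $\pi$. By \eqref{eq:ftransfer}, $(1-\alpha)f_v\le w_v+\eta+G\rho_v$. Since $\alpha\le10^{-3}$, these two facts give
\begin{equation}\label{eq:valid}
\Delta_v\le1.01\,(w_v+6\eta+3G\rho_v)\le\epsilon_v.
\end{equation}

\subsection{The number of versions}

The potential $\Phi_c$ is nondecreasing in $c$, and $\Phi_0=0$. The weights never increase during a run, so neither does the potential.

\begin{lemma}\label{lem:potential}
If $0\le c'\le c$, then every $\pi$ satisfies
\[
\Phi_c-\Phi_{c'}\ \ge\ \gamma f_{c-c'}(q^\pi)-\big(\Phi_c-F_c(\pi)\big).
\]
\end{lemma}

\begin{proof}
Let $q=q^\pi$, and let $\tilde q$ be the occupancy measure of a maximizer of $F_{c'}$. The midpoint $\bar q=(q+\tilde q)/2$ is the occupancy measure of an inner policy. Concavity of $f_{c'}$ and the inequality $\bar q\ge q/2$ give
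\begin{align*}
2f_c(\bar q)=2f_{c'}(\bar q)+2f_{c-c'}(\bar q)&\ge f_{c'}(q)+f_{c'}(\tilde q)+2^{1-\nu}f_{c-c'}(q)\\
&=f_c(q)+f_{c'}(\tilde q)+\gamma f_{c-c'}(q).
\end{align*}
The local gap is linear in the occupancy measure. Hence $2\Phi_c\ge F_c(\pi)+\Phi_{c'}+\gamma f_{c-c'}(q)$.
\end{proof}

\begin{lemma}\label{lem:drop}
If a stable version is created with weights $c$ and retired with weights $c'$, then $\Phi_c\ge\eta$ and $\Phi_{c'}\le(1-\gamma/8)\Phi_c$.
\end{lemma}

\begin{proof}
Write $w=w_v$. Stability and the retirement rule give $G\rho_v\le\eta\le\alpha w$. By \eqref{eq:ftransfer} and \eqref{eq:valid}, we have $f_v\le1.01w$ and $\Delta_v\le1.02w$.

Let $\pi^\dagger$ maximize $F_c$. Lemma~\ref{lem:potential}, applied to $\pi^\dagger$ with second weight $0$, gives $f_c(q^{\pi^\dagger})\le\Phi_c/\gamma$. Also $\Delta(\pi^\dagger)\le f_c(q^{\pi^\dagger})$, because $\Phi_c\ge0$. Taking $\pi=\pi^\dagger$ in \eqref{eq:compare} gives
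\[
(1-6\alpha/\gamma)\,\Phi_c\le F_c(\pi_v)+14\alpha w.
\]
Since $F_c(\pi_v)\le1.01w$, this implies $\Phi_c\le2w$. Substituting back,
\[
\Phi_c-F_c(\pi_v)\le26\alpha w/\gamma=0.026\,\gamma w.
\]

The retirement rule says that $f_{c-c'}(\hat q_v)\ge w/2$. Apply \eqref{eq:ftransfer} at the time of creation with $b=c-c'$. This is allowed because the inequality holds for all weights simultaneously. It gives $f_{c-c'}(q_v)\ge w/3$.

Lemma~\ref{lem:potential} now yields $\Phi_c-\Phi_{c'}\ge\gamma w/4$. The right side is at least $\gamma\Phi_c/8$, and also at least $\gamma\eta/(4\alpha)\ge\eta$.
\end{proof}

By \eqref{eq:nearlinear}, $\Phi_c\le4H_O^2/\alpha$. Each entry pair therefore has at most
\[
2+\frac8\gamma\ln\frac{4H_O^2}{\alpha\eta}\lesssim L^2
\]
stable versions. Hence $M_s\lesssim XL^2$. Each $N(z)$ changes at most $1+\log_2(KH)$ times, so $M_p\lesssim XZL$.

\subsection{The sum of the certificates}\label{app:sums}

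Let $v$ be in use in episode $k$, and let $c_k$ and $\xi_k$ be the current weights.

If $v$ is provisional, the weights have not changed since its creation. Then \eqref{eq:rho} and \eqref{eq:ftransfer} give
\[
\eta<G\rho_v\le4GH_O\ip{\xi_k}{q_v},\qquad w_v\le2f_{c_k}(q_v)+\eta+G\rho_v.
\]
If $v$ is stable, then $G\rho_v\le\eta$ and $v$ has not met the retirement rule. So either $w_v<\eta/\alpha$, or
\[
w_v<2f_{c_k}(\hat q_v)\le4f_{c_k}(q_v)+4\eta.
\]
With \eqref{eq:nearlinear}, both cases give
\begin{equation}\label{eq:percall}
\epsilon_v\lesssim\frac\eta\alpha+\ip{c_k}{q_v}+GH_O\ip{\xi_k}{q_v},\qquad
\mathbf 1\{v\text{ is provisional}\}\le\frac{4GH_O}{\eta}\ip{\xi_k}{q_v}.
\end{equation}

Let $z_{k,h}$ be the row used at stage $h$ of episode $k$. For any weight $b$ fixed before the episode,
\[
\E_k\sum_t\ip b{q_{v_t}}=\E_k\sum_{h=1}^Hb(z_{k,h}).
\]
Consider a weight $\min\{1,B/N_k(z)\}$, where $B>0$. A row is used at most $2H$ times in episodes that start with fewer than $H$ samples of it. If an episode starts with $n\ge H$ samples, then $N_k(z)\ge(n+H)/4$. Lemma~\ref{lem:count} therefore gives
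\[
\sum_k\E_k\sum_h\min\{1,B/N_k(z_{k,h})\}\lesssim ZL(H+B).
\]
Applying this to $c_k$ and to $\xi_k$,
\[
\sum_k\E_k\sum_t\ip{c_k}{q_{v_t}}=\tO\Big(ZHH_O+\frac{ZH_O^2}\eta\Big),\qquad
\sum_k\E_k\sum_t\ip{\xi_k}{q_{v_t}}=\tO(\Lambda).
\]
The run makes at most $T+H$ calls, so Lemma~\ref{lem:count}(a) gives $\sum_k\E_k\sum_t1\lesssim T+HL$.

Finally, $\eta T\le H_O\sqrt{ZT}$ and $H_O/\eta\le1+\sqrt{T/Z}$. Summing \eqref{eq:percall} gives the stated bounds on $\mathcal E$ and $T_p$. This completes the proof of Lemma~\ref{lem:low}.\qed

\subsection{Combining the two levels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A run with budget $T>K$ starts only after more than $T/2$ calls have been made. Hence every run has $T\le2Kd\le2KH$, and there are at most $2+\log_2H\le2H$ runs. With probability at least $1-\delta$, Theorem~\ref{thm:high} and Lemma~\ref{lem:low} hold in all of them.

In each run, three of the four terms of Theorem~\ref{thm:high} are bounded directly:
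\begin{gather*}
\kappa\mathcal E=\tO\big(\kappa H_O\sqrt{ZKd}+\kappa H_O^3\Lambda\big),\qquad HL\sqrt{M_sK}=\tO\big(H\sqrt{XK}\big),\\
H^2\Gamma L^2(M_s+M_p)=\tO\big(H^2H_OSXZ\big).
\end{gather*}
For the remaining term we use $Z\le\Lambda$, $ZT\le2\Lambda K$ and $\sqrt{ab}\le a+b$:
\[
HL\sqrt{M_pT_p}=\tO\Big(H\sqrt X\,\sqrt{H_O^2\Lambda^2+H_O^2\Lambda^{3/2}\sqrt K}\Big)
=\tO\Big(H\sqrt{XK}+HH_O^2\sqrt X\Lambda^{3/2}\Big).
\]
The lengths of the runs add up to $K$. Summing over the runs proves \eqref{eq:main}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

To prove Theorem~\ref{thm:lower}, we give one family of instances for each term. The larger term is at least half of the sum.

Write $m=H_O$, and cut the episode into $d$ blocks of length $m$. Every option can start in every state at the beginning of a block, and stops at its end. The transitions depend only on the state, the action and the position $j\in[m]$ in the block, so $Z\le SAm$. The state $s_1$ pays nothing and does not change until the last step of the first block.

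\subsection{The high-level term}

Let $n=S-3$. The states are $s_1$, the elements of $[n]$, and two absorbing states, \emph{good} and \emph{bad}. The good state pays $1$ per step, and all other rewards are zero. Option $o$ has the single action $o$. Hence $\kappa^*=0$, and local optima are joint optima.

The first block ends at a uniform $i\in[n]$. From $i$, action $o$ leads to the good state with probability $(1+\lambda\mathbf 1\{o=\theta_i\})/2$, and to the bad state otherwise. Here $\theta\in[O]^n$ is uniform and $\lambda=\frac14\sqrt{nO/K}\le\frac18$. Visit probabilities under two policies differ by a factor at most $2$.

Remove the bias at $i$ to obtain a reference instance. State $i$ is visited $K/n$ times in expectation. By the chain rule, the divergences from the reference instance to the $O$ choices of $\theta_i$ add up to at most $\lambda^2K/n\le O/8$. By Lemma~\ref{lem:test}, each $\mu_k$ chooses a wrong option at $i$ with probability at least $1/4$.

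A wrong option costs $\lambda(H-m-1)/2\ge\lambda H/4$. The expected regret, averaged over $\theta$, is therefore at least $K\lambda H/16\gtrsim H\sqrt{SOK}$.

\subsection{The low-level term}

We may assume $\bar\kappa>0$. The idea is to let each call move a slowly mixing random walk, so that its effect persists over many blocks.

\textbf{Construction.} Set
\[
J=\Big\lceil\frac{\bar\kappa}{24}\Big\rceil,\quad \varsigma=\frac{\bar\kappa}{24J},\quad n=\Big\lfloor\frac{S-1}{3(J+1)}\Big\rfloor,\quad n'=n(J+1),\quad \lambda=\frac14\sqrt{\frac{n'Am}{Kd}}.
\]
The hypotheses give $1\le J\le\sqrt d$, $\varsigma\le1$, $S/7\le n'\le S$ and $\lambda\le1/(8d^3)$.

There is one option, which may use all $A$ actions. Besides $s_1$, the states are triples $(i,\ell,\phi)$ with $i\in[n]$, a level $\ell\in\{0,\dots,J\}$ and a flag $\phi\in\{0,+,-\}$. The global reward is $\varsigma\ell/J$. The local reward is $\mathbf 1\{\phi=+\}$. The first block ends at $(i,\ell,0)$ with $(i,\ell)$ uniform.

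A \emph{site} is a triple $b=(i,\ell,j)$ with $j\le\lfloor m/2\rfloor$. Each site has a hidden action $\theta_b$, and these are independent and uniform. The site is visited when the state at local time $j$ is $(i,\ell,0)$. Action $a$ then sets the flag to $\pm$ with probability
\[
\frac{1\pm\lambda\mathbf 1\{a=\theta_b\}}{2m},
\]
and otherwise leaves the state unchanged. At local time $m$, a flag $+$ moves the level to $\ell^+=\min\{\ell+1,J\}$, a flag $-$ moves it to $\ell^-=\max\{\ell-1,0\}$, and the flag is reset to $0$. No other step changes the state.

\textbf{The unbiased chain.} If $\lambda$ is replaced by $0$, the actions have no effect on the states. The level then performs a lazy symmetric walk. In each block it attempts a move with probability $1-(1-1/m)^{\lfloor m/2\rfloor}\in[\frac14,\frac12]$, and its law stays uniform. Let $V_t^0(\ell)$ be the value of this chain at the start of block $t$, and put
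\[
D_t^0(\ell)=V^0_{t+1}(\ell^+)-V^0_{t+1}(\ell^-).
\]

Drive two walks from $\ell$ and $\ell+1$ with the same increments. They stay at distance one until they merge at a boundary. By the gambler's ruin formula this takes $(\ell+1)(J-\ell)\le J^2$ attempted moves on average, hence at most $4J^2$ blocks. Each block before merging contributes $\varsigma m/J$ to the difference of values. So $D_d^0=0$, and
\begin{equation}\label{eq:slope}
\varsigma m/J\le D_t^0(\ell)\le8\varsigma mJ\qquad\text{for }t<d.
\end{equation}

We also need a lower bound on average. The square of the level grows by at most $1/2$ per block in expectation. So a walk started at $0$ has mean at most $J/4$ after any number of blocks up to $J^2/8$. By symmetry, a walk started at $J$ then has mean at least $3J/4$. By the coupling, the two means stay ordered afterwards.

If $d-t\ge d/8\ge J^2/8$, it follows that $V^0_{t+1}(J)-V^0_{t+1}(0)\ge\varsigma mJ^2/16$. The sum $\sum_\ell D_t^0(\ell)$ telescopes to twice this difference. Therefore
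\begin{equation}\label{eq:avgslope}
\frac1{J+1}\sum_\ell D_t^0(\ell)\ge\frac{\varsigma mJ}{16}\qquad\text{for }2\le t\le d-\lceil d/8\rceil.
\end{equation}
This range contains at least $d/4$ blocks.

\textbf{Properties of the instances.} A flag is set at most once per block. So, under any policy and from any starting point, the likelihood ratio of a trajectory with respect to the unbiased chain lies in
\[
[1-2d\lambda,\,1+2d\lambda]\subseteq[\tfrac34,\tfrac54].
\]
This proves the claim on visit probabilities.

It also gives $|V^*-V^0|\le2d\lambda\varsigma H\le\varsigma m/(4J)$. Let $D_t(i,\ell)$ be defined like $D_t^0(\ell)$, with $V^*$ in place of $V^0$. By \eqref{eq:slope},
\[
\tfrac12D_t^0(\ell)\le D_t(i,\ell)\le\tfrac32D_t^0(\ell).
\]
In particular $D_t\ge0$. The probability of setting a flag does not depend on the action. Hence playing the hidden actions is both locally and globally optimal.

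Consider a call from $(i,\ell,0)$ in block $t$. Let $\iota$ be the expected number of site visits at which it plays a wrong action. Its global loss is $\iota\lambda D_t(i,\ell)/(2m)$. Its local gap is at least $\iota\lambda/4$, because a flag $+$ set at time $j$ pays $m-j\ge m/2$. The ratio of the two is at most $2D_t/m\le24\varsigma J=\bar\kappa$. By Lemma~\ref{lem:align}(i), $\kappa^*\le\bar\kappa$. The same comparison shows that every local optimum is a joint optimum.

\textbf{Regret.} Fix a site $b$ and all the other hidden actions. Remove the bias at $b$ to obtain a reference instance. There the site is visited at most $\frac54Kd/n'$ times in expectation. A visit with action $a$ contributes $-\frac1{2m}\ln(1-\lambda^2)\le\lambda^2/m$ to the divergence to the instance with $\theta_b=a$, and nothing to the others. The $A$ divergences add up to at most $5Kd\lambda^2/(4n'm)\le A/8$.

By Lemma~\ref{lem:test}, in every episode and block the chosen policy puts expected mass at least $1/4$ on wrong actions at $b$. In each block $t\ge2$, whatever the policy and $\theta$, the site is visited with probability at least $\frac34(1-1/m)^{j-1}/n'\ge\frac3{8n'}$. Averaging over $\theta$ and using \eqref{eq:avgslope},
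\[
\E[\Reg(K)]\ \ge\ K\sum_{t=2}^d\ \sum_{b=(i,\ell,j)}\frac3{8n'}\cdot\frac14\cdot\frac{\lambda D_t^0(\ell)}{4m}
\ \gtrsim\ Kd\lambda\varsigma mJ\ \gtrsim\ \bar\kappa\, m\sqrt{SAm\,Kd}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

The states are $s_1$ and two absorbing states, good and bad. Both rewards are the indicator of the good state. One option has only action $1$, and the other has the actions $2,\dots,A$. Both start at odd stages and last two steps. Let $\lambda=A^{3/4}/\sqrt K\le1/8$.

In the reference instance, action $1$ leads from $s_1$ to the good state with probability $\frac12+\lambda$, and every other action does so with probability $\frac12$. Otherwise the next state is bad. Here $\kappa^*=0$. In instance $a\ge2$, the probability for action $a$ is raised to $\frac12+2\lambda$. The global loss of the second option is then $H-1$ times its local gap, so $\kappa^*\le H$.

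Suppose the expected regret on the reference instance is less than $(H-1)(A-1)/(128\lambda)$, a quantity of order $HA^{1/4}\sqrt K$. Then some action $a\ge2$ is played at $s_1$ at most $1/(128\lambda^2)\le K/4$ times in expectation. Each such play contributes at most $16\lambda^2$ to the divergence to instance $a$, so this divergence is at most $1/8$.

By Pinsker's inequality, action $a$ is played at $s_1$ at most $K/2$ times in expectation on instance $a$. The expected regret there is at least $(H-1)\lambda K/2\gtrsim HA^{3/4}\sqrt K$.\qed

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:bern}
Let $Y_1,\dots,Y_n\in[0,B]$ be i.i.d.\ with variance $\sigma^2$. Let $\bar Y$ be their empirical mean and $\hat\sigma^2=\frac1n\sum_i(Y_i-\bar Y)^2$. Each of the following holds with probability at least $1-2e^{-L}$.
\begin{enumerate}
\item[(a)] $|\bar Y-\E Y_1|\le\sqrt{2\sigma^2L/n}+BL/n$.
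\item[(b)] If $n\ge2$, then $\E Y_1-\bar Y\le2\hat\sigma\sqrt{L/n}+14BL/(3n)$.
\end{enumerate}
\end{lemma}
Part (a) is Bernstein's inequality. Part (b) is Theorem~4 of \citet{maurer2009}, weakened using $n-1\ge n/2$.

\begin{lemma}\label{lem:var}
Let $\phi_1,\dots,\phi_{n+1}$ be an adapted process with $|\phi_t|\le B$. Write $\E_t$ and $\Var_t$ for the conditional mean and variance at time $t$. Then
\[
\E\sum_{t\le n}\Var_t(\phi_{t+1})\le\E\phi_{n+1}^2+2B\,\E\sum_{t\le n}|\phi_t-\E_t\phi_{t+1}|.
\]
A process that stops early is held constant afterwards.
\end{lemma}
\begin{proof}
The left side equals $\E\phi_{n+1}^2-\E\phi_1^2+\E\sum_t\big(\phi_t^2-(\E_t\phi_{t+1})^2\big)$. Factor each difference of squares.
\end{proof}

\begin{lemma}\label{lem:count}
(a) Let $Y_k\in[0,B]$ be determined by the end of episode $k$. With probability at least $1-e^{-L}$,
\[
\sum_{k\le K}\E_kY_k\le2\sum_{k\le K}Y_k+2BL.
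\]
(b) If $n_1=0$ and $0\le n_{k+1}-n_k\le H$, then $\sum_{k\le K}\frac{n_{k+1}-n_k}{n_k+H}\le2\ln(K+1)\le2L$.
\end{lemma}
\begin{proof}
For $a\in[0,1]$ we have $e^{-a}\le1-a/2$. Hence $\exp\big(\sum_k(\E_kY_k/2-Y_k)/B\big)$ is a supermartingale, and Markov's inequality gives (a). To apply (a) to one run, set $Y_k=0$ outside it. For (b), use $a\le2\ln(1+a)$ on $[0,1]$ and telescope.
\end{proof}

\begin{lemma}\label{lem:test}
Let $A\ge2$, and let $P_0,\dots,P_A$ be probability laws with $\sum_{a=1}^A\mathrm{KL}(P_0\|P_a)\le A/8$. Every random probability vector $\varphi$ on $[A]$ satisfies $\frac1A\sum_a\E_{P_a}\varphi(a)\le\frac34$.
\end{lemma}
\begin{proof}
By Pinsker's inequality, $\E_{P_a}\varphi(a)\le\E_{P_0}\varphi(a)+\sqrt{\mathrm{KL}(P_0\|P_a)/2}$. Averaging over $a$ and applying Jensen's inequality gives the bound $\frac1A+\frac14$.
\end{proof}

\end{document}
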